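# Optimal Routing and the Irreducible Barrier in Attention–FFN Disaggregated LLM Serving with Memoryless Decode Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In Attention–FFN disaggregated (AFD) decoding, $r$ Attention workers feed one FFN server, and every step waits for the worker with the largest KV cache. If each worker refills its own $B$ slots, this barrier exceeds the mean load by order $\sqrt{B\log r}$. We determine how much of the excess survives the best online routing. Our model runs in continuous time, with $rB$ requests in service, first-come first-served admission, bounded prompts, unknown exponential decode lengths, and no migration or pausing. Let $\rho$ be the ratio of mean prompt length to mean decode length. As $r\to\infty$, $B/\log r\to\infty$ and $\rho\to0$, the least excess, in units of the mean decode length, is asymptotic to
$$\max_{u\ge0}\Big\{2\sqrt{Bu\log r}-B\big(\rho u+u^2/2\big)\Big\}.$$
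For negligible prompts this is a cube-root law, $\tfrac32B^{1/3}(\log r)^{2/3}$. Up to multiplicative and additive constants, the formula holds for all $r\ge2$ and bounded $\rho$ once $B/\log r$ is large. An explicit index policy, using only each worker's token and request counts, attains these bounds. In the limiting regime we also obtain the optimal cycle time for provisioning, and we transfer the barrier formula to discrete steps with sufficiently long geometric decodes.

## 1 Introduction

LLM serving systems increasingly place different parts of inference on different hardware. Prefill was first separated from decode [Zhong et al., 2024]. AFD goes further and separates the stateful Attention layers from the stateless FFN layers [Wang et al., 2025; Zhu et al., 2025]. Several Attention workers then share an FFN server and advance together, so the most loaded one sets the pace. Such waiting is expensive: in one synchronized production deployment it took about 40% of execution time [Chen et al., 2026].

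Song et al. [2026] give a provisioning theory for an AFD bundle with $r$ Attention workers. Each worker refills its own $B$ slots. For fixed $r$, the expected barrier load is then $B\theta+\sqrt B\,\nu\kappa_r+o(\sqrt B)$, where $\theta$ and $\nu^2$ are the stationary mean and variance of one slot's load and $\kappa_r\sim\sqrt{2\log r}$. They derive one provisioning rule for this system and another for perfect balance. They remark that routing should remove part of the difference and leave an irreducible remainder, which they do not quantify. A well-routed bundle has to be provisioned for that remainder.

The closest result is due to Chen et al. [2026]. For geometric decode lengths, fixed worker capacities and an overloaded pool of requests to choose from, they prove that an integer-programming policy reduces imbalance by a factor $\Omega(\sqrt{B\log r})$ relative to count-based baselines, in a stated scaling regime. Bu et al. [2026] deploy approximations of it. That guarantee compares particular policies and does not identify the optimum, whose value for capacity planning is argued by Zhou [2026]. In classical balanced allocation the gap between maximum and mean does not grow with the load [Berenbrink et al., 2006; Peres et al., 2015]; see Bansal and Kuszmaul [2022] for deletions. In those models a ball does not grow after it is placed.

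We solve the routing problem asymptotically for memoryless decode lengths and bounded prompts, with admission in arrival order and no migration, pausing or length prediction. Our contributions are the following.

**(i) The irreducible barrier.** We prove matching upper and lower bounds over all online routing policies, with the exact constant when $r\to\infty$, $B/\log r\to\infty$ and $\rho\to0$. The overhead crosses over from $\frac32B^{1/3}(\log r)^{2/3}$ to $(\log r)/\rho$ at $\rho\asymp(\log r/B)^{1/3}$. So the square-root term is avoidable, but with negligible prompts no policy has an overhead bounded in $B$.

**(ii) An optimal index policy.** The upper bound comes from adding an entropy term in the request count to each worker's token load, and keeping counts within a band. For fixed $r$ and $\rho=0$ the policy uses order $B^{2/3}$ spare slots per worker, and we show that this order is necessary.

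**(iii) Provisioning under optimal routing.** In the same limit as (i), we determine the least mean cycle time, uniformly in the hardware coefficients. One policy attains it whether Attention, communication or the FFN is the bottleneck.

## 2 Background on Routing in an AFD Bundle: Pooled Slots and Momentum

In the latency model of Song et al., the FFN and the network see only the total request count $rB$, while an Attention worker's latency depends only on its tokens. Nothing in these costs requires each worker to hold exactly $B$ requests. We therefore pool the slots: when a request finishes, its replacement may go to any worker. The FFN batch stays constant.

The router can relieve a worker only by sending it nothing. With short prompts this acts slowly, because the withheld requests would have been small at first, while the resident ones keep growing. Measure time and tokens in mean decode lengths. Withholding requests for a short time $u$ removes about $B(\rho u+u^2/2)$ load. Meanwhile, random completions create a fluctuation of variance about $2Bu$ on each worker, and the largest of $r$ such fluctuations is about $2\sqrt{Bu\log r}$. Maximizing the difference suggests the formula in the abstract. The exponent $1/3$ is the familiar one for Brownian motion against a parabola [Chernoff, 1964; Groeneboom, 1989].

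The harder task is to attain this value. Requests withheld from one worker must go to another, and a worker that takes too many will overshoot later. Our index charges for this momentum exactly: every worker that receives nothing loses index at a rate that does not depend on its request count.

## 3 Mathematical Model

A bundle has $r\ge2$ Attention workers and $n=rB$ requests in service. Time counts decode steps and is treated as continuous. The unit of both time and load is the mean decode length $\mu_D$. Section 4.4 returns to discrete steps.

### 3.1 Latency Models

Worker $j$ holds $N_j$ requests with total load $T_j$. Put $W=\max_jT_j$ and $\bar T=r^{-1}\sum_jT_j$. Following Song et al., a step takes wall-clock time
$$\max\{\alpha_AW+\beta_A,\;G_{B,r}\},\qquad G_{B,r}=\max\{\alpha_CrB+\beta_C,\;\alpha_FrB+\beta_F\},$$
where $\alpha_A>0$ is the Attention time per unit of load.

### 3.2 Workload Characterization

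**Request lengths.** Prompts $P$ are i.i.d. in $[0,K]$ with mean $\rho$. The constant $K$ is fixed throughout. Lifetimes are i.i.d. $\mathrm{Exp}(1)$ and independent of prompts. Request $i$, of age $a_i$, has load $y_i=P_i+a_i$.

**Continuous batching.** A completed request is replaced at once by the next request of an infinite queue. Initially each worker holds $B$ requests, with independent prompts and $\mathrm{Exp}(1)$ ages. The $n$ chains of successive replacements are independent stationary renewal processes. So at each fixed time, under every policy, the $n$ loads are independent copies of $Y=P+A$ with $A\sim\mathrm{Exp}(1)$. In particular $\theta=\mathbb EY=1+\rho$ and $\nu^2=\operatorname{Var}Y=1+\operatorname{Var}P$.

**Routing.** A policy $\pi$ chooses a worker for each replacement. It may use the whole past, the new prompt and private randomness, but not remaining lifetimes. A request runs on its worker until it completes. No limit on $N_j$ is imposed unless stated.

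### 3.3 Optimization Objective

The barrier overhead and the mean cycle time are
$$\Delta^\pi=\limsup_{u\to\infty}\frac1u\int_0^u\mathbb E[W-\bar T]\,ds,\qquad
\tau^\pi=\limsup_{u\to\infty}\frac1u\int_0^u\mathbb E\max\{\alpha_AW+\beta_A,G_{B,r}\}\,ds.$$
Let $\Delta^*$ and $\tau^*$ be their infima over policies. The best throughput per instance is $rB/((r+1)\tau^*)$.

## 4 Analysis and Optimal Routing

Throughout, $c$ and $C$ are positive constants that depend only on $K$.

### 4.1 The Irreducible Barrier

Write $L=\log r$. Let $\lambda>\rho$ be the unique solution of $\lambda^2(\lambda-\rho)=L/B$, and set
$$h=\lambda-\rho,\qquad\boxed{\;\Gamma=\frac L\lambda+\frac{Bh^2}2=\max_{u\ge0}\Big\{2\sqrt{BLu}-B\big(\rho u+u^2/2\big)\Big\}.\;}\tag{1}$$
The function being maximized is concave and is stationary at $u=h$. The defining equation gives
$$\sqrt{BLh}=B\lambda h=\frac L\lambda\le\Gamma\le\frac{3L}{2\lambda},\qquad
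\max\{\rho,(L/B)^{1/3}\}\le\lambda\le\rho+(L/B)^{1/3}.\tag{2}$$
Thus $\Gamma$ is within a factor 2 of $\min\{B^{1/3}L^{2/3},\,L/\rho\}$. Our sharp results concern arbitrary sequences of instances with
$$r\to\infty,\qquad B/\log r\to\infty,\qquad\rho\to0.\tag{R}$$

**Theorem 4.1 (Irreducible barrier).** *In the model of Section 3:*

*(a) Under* (R), $\Delta^*=(1+o(1))\Gamma$. *In particular,*
$$\Delta^*\sim\tfrac32B^{1/3}(\log r)^{2/3}\ \text{ if }\ B\rho^3/L\to0,\qquad\Delta^*\sim(\log r)/\rho\ \text{ if }\ B\rho^3/L\to\infty.$$

*(b) For every $r\ge2$, every $B\ge C\log r$ and every prompt law on $[0,K]$, we have $c\Gamma-1\le\Delta^*\le C\Gamma$.*

The lower bounds are proved in Appendix A.4. The upper bounds follow from Theorem 4.2.

### 4.2 The Entropy-Index Policy

Define a floor, a number of spare slots and a cap by
$$N_-=\lceil Be^{-\lambda}\rceil,\qquad S=\Big\lfloor\frac{B\lambda}{6+10\lambda}\Big\rfloor,\qquad N_+=B+S.$$
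When a request on worker $k$ completes, consult the state just before the completion. If $N_k=N_-$, send the replacement to $k$. Otherwise send it to the *target*, the worker with $N_j<N_+$ that minimizes
$$\boxed{\;T_j+hN_j+N_j\log(N_j/B)-N_j.\;}\tag{3}$$
Ties are broken by worker number. All counts stay in $[N_-,N_+]$.

**Theorem 4.2 (Index policy).** *For every $r\ge2$ and $B\ge C\log r$, the entropy-index policy satisfies*
$$\limsup_{u\to\infty}\frac1u\int_0^u\mathbb E\,(W-\bar T-\Gamma)_+\,ds\le C\big(\lambda+L^{-1/2}\big)\Gamma.$$

The proof is in Appendices A.2 and A.3. It first shows that the target's index is rarely high, and then controls a smoothed maximum of all the indices.

### 4.3 Cycle Time and Provisioning Rules

Let $\mu_A=\alpha_AB\theta+\beta_A$ and $\sigma=\alpha_A\nu\sqrt{B/r}$. Let $\Psi(z)=\mathbb E(z+\mathcal N)_+$, where $\mathcal N$ is standard normal.

**Theorem 4.3 (Optimal cycle time).** *Under* (R), *uniformly in the latency coefficients,*
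$$\boxed{\;\tau^*=G_{B,r}+\sigma\,\Psi\Big(\frac{\mu_A+\alpha_A\Gamma-G_{B,r}}\sigma\Big)+o(\alpha_A\Gamma).\;}\tag{4}$$
*The entropy-index policy attains this expansion.*

The proof is in Appendix A.5. Two random effects remain under optimal routing. The mean load $\bar T$ fluctuates on the scale $\sqrt{B/r}$, and the barrier lies $\Gamma$ above it. When $\sqrt{B/r}=o(\Gamma)$, formula (4) reduces to the mean-field cycle time of Song et al. with $B\theta$ replaced by $B\theta+\Gamma$.

Static execution graphs fix a maximum batch size, so spare slots must also be provisioned.

**Proposition 4.4 (Spare slots).** *If a policy keeps every $N_j\le B+S'$ with $S'\ge0$, then*
$$(\Delta^\pi+1)(S'+\rho B+\Delta^\pi)\ge cB.$$

The proof is in Appendix A.6. Take $\rho=0$, fix $r$ and let $B\to\infty$. Without spare slots the overhead is $\Omega(\sqrt B)$. An overhead of $O(B^{1/3})$ requires $S'=\Omega(B^{2/3})$, which is the order of $S$.

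### 4.4 Discrete Decode Steps

Now let each request complete with probability $1/\mu_D$ per step, independently of its prompt. The router sees all completions of a step before placing their replacements. This is the geometric workload of Song et al., with pooled slots and a stationary start. Put $\mu=-1/\log(1-1/\mu_D)$, assume prompts have at most $K\mu$ tokens and mean $\mu_P$, and set $\rho=\mu_P/\mu$.

**Corollary 4.5 (Geometric decode lengths).** *If* (R) *holds and $B=o(\mu\Gamma)$, the least barrier overhead over all online routing policies is $(1+o(1))\mu_D\Gamma$ tokens.*

The proof is in Appendix A.7.

**Practical recipe.** (i) Estimate $\mu_D$ and $\rho$ from a trace. (ii) For each candidate $r$, compute $\Gamma$ and the leading terms of (4), and compare the resulting throughputs. (iii) Give each worker $S$ spare slots and route by (3).

## 5 Numerical Illustration

The table evaluates (1) at the parameters $B=256$, $\mu_D=500$, $\mu_P=100$ used by Song et al. The last column is their Gaussian prediction without routing.

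| $r$ | $h\mu_D$ (steps) | $S$ | $\Gamma/(B\theta)$ | Fixed-slot overhead |
|---|---|---|---|---|
| 8 | 47 | 8 | 2.7% | 7.6% |
| 16 | 56 | 8 | 3.4% | 9.4% |

These are values of leading terms, not simulations, and our error bounds do not certify their accuracy at this size. We also do not determine the exact constant for fixed $r$ or fixed $\rho>0$. Other decode laws, completion forecasts and reordering of the queue lie outside the model.

## A Supplementary Materials for Section 4

### A.1 Conventions and Tools

Unnumbered constants may change from line to line. The norm $|\cdot|$ is Euclidean, and $i\in j$ means that request $i$ is on worker $j$.

Fix a policy and any horizons $u_k\to\infty$. Write $\langle f\rangle=\lim_ku_k^{-1}\int_0^{u_k}\mathbb Ef(s)\,ds$, passing to a subsequence along which the countably many averages we use converge. This operation is linear, positive and invariant under time shifts. Since the horizons are arbitrary, our bounds on it apply to the limits in Section 3.3.

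Put $M=\sum_i(1+y_i)^2\ge n$. At each time it is a sum of $n$ i.i.d. variables with all moments finite. The drift $\mathcal Af$ of a function of the state is its rate of change through ageing, plus the sum over requests of the expected jump $\delta f$ if that request completes. All functions to which we apply $\mathcal A$ are $C^1$ along ageing and polynomially bounded in $M$. Dynkin's formula therefore gives
$$\langle\mathcal Af\rangle=0.$$
Bounding averages this way is the standard drift method [Eryilmaz and Srikant, 2012]. The exponential potential in A.3 is likewise standard in balanced allocation [Peres et al., 2015].

We use two classical facts about a sum $\Sigma$ of independent centred variables $\xi_i$ with $\operatorname{Var}\Sigma=b^2$.

**(F1)** Kolmogorov's lower bound [Ledoux and Talagrand, 1991, Lemma 8.1]. For each $\gamma>0$ there are $k_1,k_2>0$ such that, if all $|\xi_i|\le a$ and $k_1b\le x\le k_2b^2/a$, then $\mathbb P(\Sigma>x)\ge\exp(-(1+\gamma)x^2/(2b^2))$.

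**(F2)** The $L^1$ Berry–Esseen bound [Chen et al., 2011, Chapters 3–4]. For 1-Lipschitz $f$, we have $|\mathbb Ef(\Sigma)-\mathbb Ef(b\mathcal N)|\le3b^{-2}\sum_i\mathbb E|\xi_i|^3$.

### A.2 The Index of the Target

In A.2 and A.3 we use the entropy-index policy and take $B/L$ sufficiently large in terms of $K$. By (2), we then have $\lambda\le K+1$, $cB\lambda\le S\le B\lambda$ and $2\le N_-<B$. Also $B\lambda^2\ge B^{1/3}L^{2/3}$ exceeds any prescribed multiple of $\log n$.

Define
$$\varphi(x)=\lambda(x-B)+x\log(x/B)-x+B,\qquad\Phi(x)=\int_B^x\varphi.$$
The reason for this choice is the identity
$$\varphi(x)-x\varphi'(x)+x=B-\lambda B.\tag{5}$$
On $[N_-,N_+]$ the derivative $\varphi'(x)=\lambda+\log(x/B)$ is concave and lies in $[0,2\lambda]$. For $x=B+v$ in this interval, it follows that $\varphi'(B+tv)\ge\lambda(1-t)$ for $0\le t\le1$. Moreover,
$$\Phi(x)=v^2\int_0^1(1-t)\varphi'(B+tv)\,dt,\qquad v\varphi(x)-\Phi(x)=v^2\int_0^1t\,\varphi'(B+tv)\,dt.$$
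Hence
$$\Phi(x)\ge\lambda v^2/3,\qquad v\varphi(x)-\Phi(x)\ge\lambda v^2/6,\qquad v\varphi(x)\le2\lambda v^2.\tag{6}$$

Put $T^\circ=\bar T-\rho B$ and
$$V_j=N_j-B,\qquad Z_j=T_j-\rho N_j-T^\circ,\qquad I_j=Z_j+\varphi(N_j).$$
Both $V$ and $Z$ sum to zero, and $I_j$ differs from (3) by a term common to all workers. A subscript $*$ refers to the target. Since $0\le x\log(x/B)-x+B\le(x-B)^2/B$, the mean index satisfies
$$0\le\bar I\le|V|^2/n.\tag{7}$$
We have $T_j-\rho N_j=\sum_{i\in j}(y_i-\rho)$, and the routing does not depend on the new prompt. So arrivals contribute no drift to this sum, and
$$\mathcal AZ=V-Z,\qquad\mathcal AT^\circ=B-T^\circ.$$
When request $i$ completes, $|\delta Z|\le C(1+y_i)$ and $|\delta V|\le\sqrt2$.

**Lemma A.1.** $\langle(I_*)_+\rangle\le C/\lambda$.

*Proof.* **Comparison with a linear rule.** Let $\omega_j$ be the rate at which replacements reach worker $j$, and let $\omega'_j=(B/S)(S-V_j)$. Both vectors are nonnegative and sum to $n$. The vector $\omega'$ vanishes on full workers, and it gives each worker at the floor at least $B\ge N_j$. The vector $\omega$ first gives each worker at the floor $N_j$, and puts all the rest on the non-full worker of least index. Therefore
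$$I\cdot\omega\le I\cdot\omega',\qquad nI_*\le I\cdot\omega'=n\bar I-(B/S)\,I\cdot V.\tag{8}$$

**Two drift inequalities.** Let $J=Z\cdot V+\sum_j\Phi(N_j)$ and $\gamma=2+B/S$. The choice of $S$ gives $\gamma\lambda\ge6(1+2\lambda)$. By (6),
$$I\cdot V\ge J+\lambda|V|^2/6,\qquad Z\cdot V\ge I\cdot V-2\lambda|V|^2.\tag{9}$$
When request $i$ completes,
$$\delta J=V\cdot\delta Z+I\cdot\delta V+O(1+y_i).\tag{10}$$
Thus $\mathcal AJ\le|V|^2-Z\cdot V+I\cdot(\omega-N)+CM$. Since $\omega'-N=-(1+B/S)V$, inequalities (8) and (9) give
$$\mathcal AJ\le(1+2\lambda)|V|^2-\gamma\,I\cdot V+CM\le-\gamma J+CM.\tag{11}$$
By (6) we also have
$$\tfrac12\mathcal A|Z|^2\le Z\cdot V-|Z|^2+CM\le J-\lambda|V|^2/3-|Z|^2+CM.$$
Averaging (11) gives $\langle J\rangle\le Cn$. Averaging the last display then gives
$$\langle J\rangle\ge-Cn,\qquad\langle|Z|^2\rangle+\lambda\langle|V|^2\rangle\le Cn.\tag{12}$$

**The positive part of $J$.** Put $U=1+|Z|^2+|V|^2$, so that $U\le CM^2$. By (10), the expected squared jumps of $J$ sum to at most $CMU$. Using (11) and $(x+d)_+^2\le x_+^2+2x_+d+d^2$,
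$$\mathcal AJ_+^2\le-2\gamma J_+^2+CMJ_++CMU\le-\gamma J_+^2+CM^2+CMU.$$
Now $\mathbb E[M^3;\,M>2\mathbb EM]\le8\,\mathbb E(M-\mathbb EM)^6/(\mathbb EM)^3\le C$. So (12) yields
$$\langle MU\rangle\le2\,\mathbb EM\,\langle U\rangle+C\le Cn^2/\lambda.$$
As $\gamma\lambda\ge6$, averaging gives $\langle J_+^2\rangle\le Cn^2$. Hence $\langle|J|\rangle=2\langle J_+\rangle-\langle J\rangle\le Cn$.

Finally, (7)–(9) give $I_*\le|V|^2/n+|J|/(rS)$. The right side is nonnegative, and its average is at most $C/\lambda$. ∎

### A.3 Proof of Theorem 4.2

For $0<\eta\le\lambda$, let $\psi(x)=(e^{\eta x}-1-\eta x)/\eta^2$. This function is convex and nonnegative, and $\psi(x)\le Cx^2$ on $[0,K]$. For $y\ge0$, the function $\psi(-y)$ is increasing, has derivative at most $y$, and is at most $\min\{y^2/2,\,y/\eta\}$.

**Jumps of the index.** Write $\hat I_j=I_j+T^\circ=T_j-\rho N_j+\varphi(N_j)$. Suppose request $i$ completes on worker $k$, and the new prompt is $P$. There are two cases.

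- If $k$ is at the floor or is the target, only $\hat I_k$ changes, by $\delta_k=P-y_i$.
- Otherwise $\delta_k=-(y_i-\rho)-[\varphi(N_k)-\varphi(N_k-1)]$, and $\hat I_*$ changes by $\delta_*=P-\rho+\varphi(N_*+1)-\varphi(N_*)$.

In the first case $\psi(\delta_k)\le\psi(-y_i)+\psi(P)$. In the second, $\psi(\delta_k)\le\psi(-y_i-2\lambda)+\psi(\rho)$. Since $\rho\le\lambda$ and $\mathbb EP^2\le K\lambda$, there is a constant $C_1$ such that in both cases
$$\mathbb E\psi(\delta_k)\le g(y_i),\qquad g(y):=\psi(-y)+C_1\lambda(1+y).\tag{13}$$
In the second case $|\delta_*|\le C$ and $\mathbb E\delta_*\le2\lambda$, so
$$\mathbb E[\delta_*+\eta\psi(\delta_*)]\le C\lambda.\tag{14}$$

Let $R=\max_j\sum_{i\in j}g(y_i)$ and $Q=\max_j\sum_{i\in j}(1+y_i)^2$.

**Lemma A.2.** *There is a constant $C_2$, independent of $\eta$, such that at every time and for all $x\ge0$,*
$$\mathbb P\big(R>(1+C_2\lambda)B+x\big)\le re^{-c\eta x},\qquad\mathbb EQ\le C(B+L^2).$$

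*Proof.* Give each worker $N_+$ slots. Attach to each slot an independent stationary rate-one Poisson process, and mark each gap between its points with an independent prompt. A request placed in an empty slot takes the current mark as its prompt and completes at the next point. The initial requests take the elapsed part of the gap as their age.

A request leaves only at the end of a gap, so the current mark of an empty slot has never been used. The policy does not look at the new prompt, so this construction has the right law. The load in a slot is at most the mark plus the time since the last point. At a fixed time these upper bounds are i.i.d. copies of $Y$.

Take $\zeta=c\eta$ with $c$ so small that $\zeta g(y)\le(1+y)/2$. Since $\mathbb Eg(Y)\le\mathbb EY^2/2+C\lambda\le1+C\lambda$,
$$\mathbb Ee^{\zeta g(Y)}\le1+\zeta\,\mathbb Eg(Y)+\zeta^2\,\mathbb E\big[g(Y)^2e^{(1+Y)/2}\big]\le e^{\zeta(1+C\lambda)}.$$
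The first claim follows from $N_+\le(1+\lambda)B$, Chernoff's bound and a union bound.

For the second, let $\tilde g(y)=\min\{(1+y)^2,\,2L(1+y)\}$. Then $\mathbb Ee^{\tilde g(Y)/(4L)}\le e^{C/L}$. Jensen's inequality gives $\mathbb E\max_j\sum_{i\in j}\tilde g(y_i)\le4L^2+CB$. The truncation error, summed over the bundle, has mean at most $n\,\mathbb E[(1+Y)^2;\,1+Y>2L]\le Cne^{-L}=CB$. ∎

Now fix
$$\varepsilon=\min\Big\{\tfrac12,\sqrt{1/L+L/B}\Big\},\qquad\eta=\frac{(1-\varepsilon)\lambda}{1+(C_2+1)\lambda},\qquad R^\circ=\big(R-(1+(C_2+1)\lambda)B\big)_+.$$
Then $\eta\ge c\lambda$ and $\eta R\le(1-\varepsilon)\lambda B+\eta R^\circ$. By Lemma A.2,
$$\mathbb E(R^\circ)^2\le Cr\lambda^{-2}e^{-cB\lambda^2}\le n^{-2}.\tag{15}$$

**Drift of the smoothed maximum.** Let
$$F=\frac1\eta\log\Big(\frac1r\sum_je^{\eta I_j}\Big),\qquad p_j=\frac1re^{\eta(I_j-F)}.$$
The weights $p_j$ sum to one. We have $0\le\bar I\le F\le CM$ and $\max_jI_j\le F+L/\eta$. Since $p_j$ increases with $I_j$, also $p\cdot I\ge\bar I\ge0$.

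A jump $(\delta_j)$ of $\hat I$ changes $F+T^\circ$ by $\eta^{-1}\log\sum_jp_je^{\eta\delta_j}$. By Jensen's inequality and $\log x\le x-1$,
$$\sum_jp_j\delta_j\le\delta(F+T^\circ)\le\sum_jp_j\big(\delta_j+\eta\psi(\delta_j)\big).\tag{16}$$
Suppose worker $k$ is neither at the floor nor the target. By (5), the drift of $\hat I_k$ due to ageing and to its own completions is
$$N_k-\big(\hat I_k-\varphi(N_k)\big)-N_k\varphi'(N_k)+O(1)=B-\lambda B-\hat I_k+O(1).$$
For the remaining workers we must add $N_k\varphi'(N_k)$. This is $O(1)$ at the floor, because $\varphi'(Be^{-\lambda})=0$. At the target it is at most $2\lambda n$.

Weight these drifts by $p_k$, use (13), (14) and (16), and subtract $\mathcal AT^\circ=B-T^\circ$. This gives
$$\mathcal AF\le-\lambda B-p\cdot I+C+\eta R+C\lambda np_*\le-\varepsilon\lambda B+C+\eta R^\circ+C\lambda np_*.\tag{17}$$

**The weight of the target.** There are $rS$ empty slots, and each worker has at most $S+B\lambda\le CS$ of them. So at least $r/C$ workers are not full. The target has the least weight among them, so $rp_*\le C$. Writing $F\le(I_*)_++(F-I_*)_+$ and using $xe^{-\eta x}\le1/\eta$, we get
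$$F\cdot rp_*\le C(I_*)_++1/\eta.$$
Lemma A.1 now gives $\langle F\lambda np_*\rangle\le CB$. By (15) and Cauchy–Schwarz, $\langle FR^\circ\rangle\le C$.

**Conclusion.** Upward jumps of $\hat I$ are bounded by $C$. So, by (16), the completion of $i\in k$ gives
$$|\delta F|\le C\big(p_k(1+y_i)+p_*+(1+y_i)/r\big).$$
The squares of these bounds sum to at most $C(Q+B+M/r)$, whose mean is at most $C(B+L^2)$. Combining $\langle\mathcal AF^2\rangle=0$ with (17) yields
$$(\varepsilon\lambda B-C)\langle F\rangle\le C(B+L^2).$$
Here $\varepsilon\lambda B\ge\lambda\sqrt{LB}\ge B^{1/6}L^{5/6}$ is large, and $1/L+L/B\le C\varepsilon^2$. Hence $\langle F\rangle\le C\varepsilon L/\lambda$.

It remains to pass from indices to loads. We have $T_j-\bar T=I_j+\rho V_j-\varphi(N_j)$. The function $\rho(x-B)-\varphi(x)$ is largest at $x=Be^{-h}$, where it equals $B(e^{-h}-1+h)\le Bh^2/2$. Therefore
$$W-\bar T\le F+\frac L\eta+\frac{Bh^2}2\le\Gamma+F+C(\varepsilon+\lambda)\frac L\lambda.$$
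Since $F\ge0$, $\varepsilon\le L^{-1/2}+\lambda^{3/2}$ and $L/\lambda\le\Gamma$, the theorem follows. ∎

### A.4 Proof of Theorem 4.1

The policy is now arbitrary. Write $\Delta=\langle W-\bar T\rangle$, and let $\mathbb E_s$ denote expectation given the history up to time $s$. Since $\sum_j|T_j-\bar T|\le2r(W-\bar T)$,
$$\Big\langle\frac1r\sum_j|T_j-\theta B|\Big\rangle\le2\Delta+C\sqrt B.\tag{18}$$

**Survivors.** Chen et al. [2026] split a future load into survivors and later arrivals to motivate lookahead. We use the same split for a lower bound. For $u>0$, let
$$U_j=\sum_{i\in j}(y_i+u)\chi_i,$$
where the sum is over requests present at time $s$ and $\chi_i$ indicates survival to $s+u$. Given the history, the $\chi_i$ are independent Bernoulli variables with mean $e^{-u}$. Under every policy, $W(s+u)\ge\max_jU_j$.

The means $m_j=\mathbb E_sU_j$ have average $\bar m=e^{-u}(\bar T+uB)$. Using $1-e^{-u}-ue^{-u}\le u^2/2$,
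$$\bar m\ge\bar T-B(\rho u+u^2/2)-(1-e^{-u})(\bar T-\theta B).\tag{19}$$
The last term has mean zero. We always have $\mathbb E_sW(s+u)\ge\bar m$.

**Lemma A.3.** *Let $U_1,\dots,U_r$ be independent with means $m_j$, and let $x>0$ and $\varepsilon,q\in(0,1]$. If $\mathbb P(U_j-m_j\ge x)\ge q$ for all but $\varepsilon r/4$ indices, then*
$$\mathbb E\max_jU_j\ge\bar m+x\big(1-\varepsilon-e^{1-q\varepsilon r/4}\big).$$

*Proof.* This is clear if some $m_j\ge\bar m+x$. Otherwise, at least a fraction $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ of the indices have $m_j\ge\bar m-\varepsilon x$. At least $\varepsilon r/4$ of these also satisfy the tail hypothesis. Fix one such index $j_0$, and let $E$ be the event that another of them has $U_j-m_j\ge x$. On $E$ the maximum is at least $\bar m-\varepsilon x+x$. Off $E$ it is at least $U_{j_0}$, which is independent of $E$. Thus $\mathbb E\max_jU_j\ge\bar m-\varepsilon x+x\,\mathbb P(E)$, and $\mathbb P(E^c)\le e^{1-q\varepsilon r/4}$. ∎

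The next lemma shows that a balanced policy cannot concentrate the variance on a few workers. Given $\varepsilon\in(0,1)$, fix $a_0$ with $\mathbb E[A^2;A>a_0]\le\varepsilon^3$. Call worker $j$ *regular* if $\sum_{i\in j}a_i^2\mathbf 1\{a_i\le a_0\}\ge(2-\varepsilon)B$.

**Lemma A.4.** *Suppose $B\to\infty$, $\rho\to0$ and $\Delta=o(B)$. The event that more than $\varepsilon r/4$ workers are irregular has time-averaged probability at most $4\varepsilon+o(1)$.*

*Proof.* Let $A_j=\sum_{i\in j}a_i$ and $H_j=\sum_{i\in j}a_i^2$. New requests have age zero. So under any routing,
$$dH_j=(2A_j-H_j)\,ds+d\xi_j,$$
where $\xi_j$ is a martingale whose predictable quadratic variation has rate $\sum_{i\in j}a_i^4$. Solving this equation,
$$H_j(s)-2B=e^{-s}(H_j(0)-2B)+2\int_0^se^{t-s}(A_j(t)-B)\,dt+\int_0^se^{t-s}\,d\xi_j(t).$$
The second moments of the last terms sum to at most $12n$. Also, $T_j-A_j$ is the sum of the prompts on worker $j$. With (18), this gives
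$$\Big\langle\frac1r\sum_j|H_j-2B|\Big\rangle\le C(\Delta+\rho B+\sqrt B)=o(B).\tag{20}$$
An irregular worker has $|H_j-2B|+\sum_{i\in j}a_i^2\mathbf 1\{a_i>a_0\}>\varepsilon B$. So the average fraction of irregular workers is at most $\varepsilon^2+o(1)$. Markov's inequality finishes the proof. ∎

Let $U'_j=m_j+\sum_{i\in j,\,a_i\le a_0}(y_i+u)(\chi_i-e^{-u})$. By Jensen's inequality, $\mathbb E_s\max_jU_j\ge\mathbb E_s\max_jU'_j$. For $u$ small in terms of $\varepsilon$, the summands are bounded by $K+a_0+1$, and a regular worker has
$$b_j^2:=\operatorname{Var}_sU'_j\ge2(1-\varepsilon)Bu.\tag{21}$$

**Lemma A.5.** *Under* (R), *any policies with $\Delta=o(B)$ satisfy*
$$\big\langle\big(\bar T(s)+\Gamma-\mathbb E_sW(s+h)\big)_+\big\rangle=o(\Gamma).$$

*Proof.* Take $u=h$. By (2), $h\le\lambda\to0$ and $Bh/L=\lambda^{-2}\to\infty$. So (F1) applies to every regular worker at the level $(1-\varepsilon)b_j\sqrt{2L}$. By (2) and (21), this level is at least $x=2(1-\varepsilon)^{3/2}L/\lambda$. Eventually, therefore, every regular worker has
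$$\mathbb P_s(U'_j-m_j\ge x)\ge r^{-1+\varepsilon}.$$
Outside the event of Lemma A.4, Lemma A.3 gives $\mathbb E_sW(s+h)\ge\bar m+(2-C\varepsilon)L/\lambda$ eventually. On that event we use the bound $\bar m$. Since $\varepsilon$ is arbitrary,
$$\big\langle\big(\bar m+2L/\lambda-\mathbb E_sW(s+h)\big)_+\big\rangle=o(\Gamma).$$
Now insert (19) and use $2L/\lambda-B(\rho h+h^2/2)=\Gamma$. The last term of (19) has mean absolute value at most $Ch\sqrt{B/r}\le C\Gamma/(\lambda\sqrt n)=o(\Gamma)$. ∎

**Part (a).** Theorem 4.2 gives $\Delta^*\le(1+o(1))\Gamma=o(B)$. Apply Lemma A.5 to policies with $\Delta^\pi\le\Delta^*+1$. By shift invariance, $\Delta^*+1\ge\Gamma-o(\Gamma)$, and $\Gamma\to\infty$. The two special cases follow from (1) and (2).

**Part (b).** The upper bound follows from Theorem 4.2. If the lower bound fails for every choice of constants, there are instances and policies with $B/L\to\infty$, $\Gamma\to\infty$ and $\Delta=o(\Gamma)=o(B)$. Pass to a subsequence on which $\rho$ converges and $r$ is constant or tends to infinity. Part (a) excludes $r\to\infty$ with $\rho\to0$, which leaves two cases.

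*Case 1: $r$ is constant.* Then $\Gamma\to\infty$ forces $\lambda\to0$, so $\rho\to0$. Take $\varepsilon=1/10$ and $u=\kappa h$, with $\kappa\in(0,1)$ fixed. Then $Bu\to\infty$. By Lemma A.4, some worker $j$ is regular with time-averaged probability at least $1/2$.

On that event, pick any $k\ne j$. The maximum of the $U'$ exceeds their average by at least $|U'_j-U'_k|/r$. Conditioning on $U'_k$ and applying (F2) gives $\mathbb E_s|U'_j-U'_k|\ge b_j/2$ eventually. By (2), (19) and (21),
$$\Delta\ge\frac{\sqrt{Bu}}{4r}-B(\rho u+u^2/2)\ge\Big(\frac{\sqrt\kappa}{4r\sqrt L}-\kappa\Big)\frac L\lambda.$$
For small $\kappa$ this contradicts $\Delta=o(\Gamma)$.

*Case 2: $r\to\infty$ and $\lim\rho>0$.* Then $\Gamma=O(L)$. Take $u=\varepsilon L/(16B)$, which tends to zero. At most $\varepsilon r/8$ workers have $N_j>8B/\varepsilon$. By (18), at most $\varepsilon r/8$ have $T_j<(\theta-\varepsilon)B$, outside an event of time-averaged probability $o(1)$.

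Each remaining worker has no completion among its current requests with probability $e^{-uN_j}\ge r^{-1/2}$. When that happens, $U_j-m_j\ge(1-e^{-u})T_j\ge(\theta-2\varepsilon)Bu$. Lemma A.3 and (19) give
$$\Delta\ge\big[(1+\rho-2\varepsilon)(1-\varepsilon)-\rho-o(1)\big]Bu.$$
For $\varepsilon$ small in terms of $K$, this is at least $\varepsilon L/32$, again a contradiction. ∎

### A.5 Proof of Theorem 4.3

Subtract $\beta_A$ and divide by $\alpha_A$. The cost becomes $f(W)=\max\{W,q\}$, where $q=(G_{B,r}-\beta_A)/\alpha_A$ may vary arbitrarily along the sequence. The function $f$ is convex, nondecreasing and 1-Lipschitz. By Theorem 4.2, the index policy has $\langle f(W)\rangle\le\mathbb Ef(\bar T+\Gamma)+o(\Gamma)$.

For the reverse inequality we need only consider policies with $\langle f(W)\rangle\le\mathbb Ef(\bar T+\Gamma)$. Passing to subsequences leaves two cases.

If $(q-\theta B)_+=o(B)$, then $\langle W\rangle\le\mathbb Ef(\bar T+\Gamma)=\theta B+o(B)$, so Lemma A.5 applies. By Jensen's inequality,
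$$\langle f(W)\rangle\ge\big\langle f(\mathbb E_sW(s+h))\big\rangle\ge\mathbb Ef(\bar T+\Gamma)-o(\Gamma).$$

If $q\ge(\theta+\varepsilon)B$ for a fixed $\varepsilon>0$, use $\Gamma=o(B)$ and $\operatorname{Var}\bar T=\nu^2B/r$. These give $\mathbb Ef(\bar T+\Gamma)=q+O(1/r)$, while $\langle f(W)\rangle\ge q$.

Finally, $r\bar T$ is a sum of $n$ copies of $Y$. By (F2), replacing $\bar T$ by $\theta B+\nu\sqrt{B/r}\,\mathcal N$ changes $\mathbb Ef(\bar T+\Gamma)$ by $O(1/r)$. This proves (4). ∎

### A.6 Proof of Proposition 4.4

We may assume $S'\le B$. Let $X_j=T_j-\bar T$, $c_0=e^{-2K-2}$ and $b=1+8(\Delta+1)/c_0$. Let $f$ be convex with $f'(x)=\max\{-b,\min\{x,b\}\}$. Split the drift of $\sum_jf(X_j)$ into the linear part $\sum_jf'(X_j)\mathcal AX_j$ and the Taylor remainders of the jumps. The remainders are nonnegative.

We have $\mathcal AX_j=(N_j-B)-X_j+(w_j-\rho B)$, where $w_j\ge0$ is the rate of prompt inflow to worker $j$ and $\sum_jw_j=\rho n$. So the linear part has average at least $-2br(S'+\Delta+\rho B)$.

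If a request with $y_i\ge2K+2$ completes on worker $k$, then $X_k$ falls by at least $y_i/2-K\ge1$, wherever the replacement goes. If also $|X_k|\le b-1$, the remainder is at least $1/2$. On average there are at least $c_0n$ requests this large. Workers with $|X_k|>b-1$ hold on average at most $2B\cdot2r\Delta/(b-1)\le c_0n/2$ requests. The total drift averages to zero, so
$$c_0n/4\le2br(S'+\Delta+\rho B).$$
Since $\Delta\le\Delta^\pi$, the claim follows. ∎

### A.7 Proof of Corollary 4.5

Measure time and load in units of $\mu$, so that steps occur at times $k/\mu$. The hypothesis and (2) give $1/\mu=o(\Gamma/B)=o(h)$. In particular $\mu\to\infty$ and $\mu\sim\mu_D$.

**Upper bound.** The router simulates the continuous system. Initially it draws the fractional parts of the ages from their conditional law. After step $k$, it gives each completed request a completion time in $(k/\mu,(k+1)/\mu]$, drawn from the conditional exponential law. It then draws successive replacements until one outlives the interval. That survivor receives the prompt of a new real request, and the others receive independent synthetic prompts. The router runs the entropy-index policy on these events and sends each new real request to its survivor's worker.

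Since $e^{-1/\mu}=1-1/\mu_D$, the simulation has exactly the law of Section 3. At each step, the real system holds the same requests on the same workers, with ages rounded down to multiples of $1/\mu$. Rounding cannot raise $W$, and it lowers $\bar T$ by at most $B/\mu$. Counting only survivors gives $\mathbb EW(s)\ge e^{-1/\mu}\,\mathbb EW(k/\mu)$ for $s\in[k/\mu,(k+1)/\mu]$. So sampling at steps adds only $O(B/\mu)$ to the average. The overhead is at most $(1+o(1))\Gamma+O(B/\mu)=(1+o(1))\Gamma$.

**Lower bound.** Repeat the proof of Lemma A.5, taking for $u$ the multiple of $1/\mu$ nearest to $h$. Then $u\sim h$, and the survival probability is still exactly $e^{-u}$. A stationary age is an exponential variable rounded down. Hence the moment and truncation bounds persist, and $\mathbb E\bar T$ changes by only $O(B/\mu)=o(\Gamma)$.

In Lemma A.4, the next value of $H_j$ has conditional mean $e^{-1/\mu}(H_j+2A_j/\mu+N_j/\mu^2)$. Its conditional variance is at most $\mu^{-1}\sum_{i\in j}(a_i+1/\mu)^4$. Solving this linear recursion gives (20) with an extra term $O(B/\mu)=o(B)$. The rest of the argument is unchanged, so the overhead is at least $(1-o(1))\Gamma$. Multiplying by $\mu$ converts both bounds to tokens. ∎
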